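# Posterior Approximation for Multioutput Feedforward Neural Networks: Sharp $L_1$ Rates Without a Unique or Nondegenerate Best Fit

Claude

*Autonomous unpublished manuscript*

***Abstract*— Closed-form $L_1$ approximations of the conjugate posterior of a misspecified multi-output network are obtained with no assumption on the Hessian of the risk and no uniqueness of the best fit. The fitted network is only required to be interior and free of redundant parameters. When the best fits are finite in number, a normal–Wishart density built on the observed information converges at least as fast as the maximum likelihood estimator, however degenerate the risk is. When they form a continuum, every normal approximation can fail. An explicit quadratic shear of the normal factor then has error $O_P(n^{-1/6+\epsilon})$, whatever the set of best fits. Examples show that the first rate and the exponent $1/6$ are sharp. Both results extend to general smooth likelihoods.**

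***Index Terms*— Feedforward neural network, conjugate prior, Bernstein–von Mises theorem, misspecification, Laplace approximation.**

## I. Introduction

Bayesian comparison of networks becomes cheap once the posterior can be replaced by a closed form. Rossi and Vila [19, Theorem 1] state that, for a multi-output network with a conjugate prior, the product of a normal and a Wishart density is an $L_1$-convergent replacement. They allow the network to be an incorrect model. Their argument needs a single limiting parameter and gives no rate. Their covariance is also of Gauss–Newton type, and under misspecification the statement can fail (Section V-B).

The misspecified Bernstein–von Mises theorems of Kleijn and van der Vaart [15] and Miller [16] use the correct curvature. They require a unique best fit with a positive definite Hessian. Boundary optima are treated in [3], [4]. Precise error bounds and skewness corrections are given in [7], [13], [14], but these take as input a curvature that dominates the higher derivatives.

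A network user cannot count on such curvature. A symmetry of the data produces several best fits, or a continuum of them, and the posterior then need not settle, as Berk observed [2]. Watanabe's singular learning theory [22] allows degenerate Hessians, provided that the variance of the log-likelihood ratio is bounded by a multiple of its mean. For a network without redundant parameters, that condition again forces a positive definite Hessian. Beyond it, Watanabe [23] works out a one-parameter example and leaves the general case open. Nagayasu and Watanabe [17] compute the free energy for finitely many optimal distributions, each satisfying the condition.

This paper removes both uniqueness and curvature, and to our knowledge gives the first general $L_1$ rates without them. The reason is that sampling noise selects one best fit and supplies the missing curvature. Our starting point is a quantitative form of the stability of almost-minimizers found by Caponnetto and Rakhlin [5].

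Section II fixes the setting and Section III states the approximations. Section IV verifies their structural condition for one hidden layer. Section V examines sharpness. The cited tools are collected in Appendix I and the proofs in Appendix II.

## II. Multi-output network framework

The sample $Z_n$ consists of i.i.d. pairs $z_i=(x_i,y_i)\in\mathbb R^l\times\mathbb R^d$. It is fitted by a network $f(x,\theta)$ of any depth, with Gaussian errors of precision matrix $\Lambda$. The data need not follow this model. For $k\le\infty$, let $\mathcal A_k$ denote the following assumptions.

- The input lies in a compact set $\mathcal X$, the parameter set $\Theta\subset\mathbb R^q$ is compact with nonempty interior, and $\mathrm E|y|^4<\infty$.
- The function $f$ and its $\theta$-derivatives up to order $k$ are continuous on $\mathcal X\times\mathbb R^q$.
- For almost every $x$, the law of $y$ given $x$ is not carried by the zero set of a nonzero polynomial of degree at most two. A conditional density suffices.

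The empirical Bayes conjugate posterior [19, eq. (19)] is
$$p(\theta,\Lambda|Z_n)\propto|\Lambda|^n\exp\{-n\operatorname{tr}\Lambda S_n(\theta)\},\qquad\theta\in\Theta,\tag{1}$$
where $S_n(\theta)=n^{-1}\sum_i(y_i-f(x_i,\theta))(y_i-f(x_i,\theta))^\top$. Write $\mathcal Wi_d(\Lambda|\alpha,\beta)\propto|\Lambda|^{\alpha-(d+1)/2}e^{-\operatorname{tr}\beta\Lambda}$ and $\alpha_n=n+(d+1)/2$. Then
$$p(\theta,\Lambda|Z_n)\propto e^{-F_n(\theta)}\,\mathcal Wi_d(\Lambda|\alpha_n,nS_n(\theta)),\qquad F_n=\alpha_n\log|S_n|.\tag{2}$$

We use the following notation.

- $\hat\theta_n$ is a measurable minimizer of $F_n$ on $\Theta$, that is, a maximum likelihood estimator.
- $H_n=\nabla^2F_n(\hat\theta_n)$ and $T_n=\nabla^3F_n(\hat\theta_n)$.
- $S=\mathrm ES_n$, which is positive definite. The risk is $K=\log|S|$, and $\Theta_*$ is its set of minimizers in $\Theta$.
- $\Gamma$ is a finite group of orthogonal maps preserving $\Theta$ and $f$, such as the sign changes and permutations of hidden units.

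An interior point $\theta$ of $\Theta$ is called *regular* if, with equalities understood for almost every $x$,

1. $\partial_\theta f(x,\theta)v=0$ only for $v=0$, and
2. $f(x,\theta')=f(x,\theta)$ with $\theta'\in\Theta$ only for $\theta'\in\Gamma\theta$.

Regularity says that the network has no redundant parameter. It does not involve the responses or the risk. The regular points form an open set (Appendix II-B).

Fix a compact set $\mathcal K$ of regular points. A stochastic bound holds *on $\mathcal K$* if it holds after multiplication by $1\{\hat\theta_n\in\mathcal K\}$. If all of $\Theta_*$ is regular, we may take for $\mathcal K$ a neighborhood of $\Theta_*$, and the qualifier can be dropped.

## III. Posterior and predictive densities: approximations with rates

To a density $\pi$ on $\mathbb R^q$ we attach the approximation
$$\hat p_\pi(\theta,\Lambda)=\frac1{|\Gamma|}\sum_{\gamma\in\Gamma}\pi(\gamma\theta)\;\mathcal Wi_d(\Lambda|\alpha_n,nS_n(\theta)).\tag{3}$$
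Outside $\Theta$, any density may replace the Wishart factor. Put $\Delta_n(\pi)=\int|\hat p_\pi-p(\cdot|Z_n)|\,d\theta\, d\Lambda$. By (2), this is also the $L_1$ distance between the $\theta$-marginals. We set $\Delta_n=2$ if $\pi$ is undefined.

### A. Growth around the estimator

Throughout, $r_n\in[n^{-1/2},1]$ is a deterministic sequence such that $\operatorname{dist}(\hat\theta_n,\Theta_1)=O_P(r_n)$ on $\mathcal K$, for some fixed finite set $\Theta_1\subset\Theta$. The choice $r_n=1$ is always allowed. If $\Theta_*\cap\mathcal K$ is finite, consistency provides a choice with $r_n\to0$. Put $\tau_n=r_n^{1/2}n^{-1/4}$.

*Lemma 1:* Under $\mathcal A_4$ there are random variables $M_n$, bounded in probability on $\mathcal K$, such that whenever $\hat\theta_n\in\mathcal K$,
$$\operatorname{dist}(\theta,\Gamma\hat\theta_n)\le M_n\tau_n\{1+F_n(\theta)-F_n(\hat\theta_n)\}^2\qquad\text{for all }\theta\in\Theta.\tag{4}$$

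### B. A normal approximation for finitely many best fits

Let $\pi_n^{N}=\mathcal N_q(\cdot|\hat\theta_n,H_n^{-1})$.

*Theorem 1:* Assume $\mathcal A_4$ and $r_n\to0$. Then, on $\mathcal K$,
$$\Delta_n(\pi_n^{N})=\tfrac16\mathrm E_\xi\big|T_n[\xi,\xi,\xi]\big|+O_P(r_n^2)=O_P(r_n),\qquad\xi\sim\mathcal N_q(0,H_n^{-1}).\tag{5}$$

Finiteness of $\Theta_*\cap\mathcal K$ is therefore enough for asymptotic normality. If $K$ grows at least like the $2k$-th power of the distance to these points, one may take $r_n=n^{-1/(4k-2)}$ [21, Theorem 5.52]. The classical case is $k=1$, where the leading term in (5) is that of Katsevich [13].

### C. A sheared approximation for arbitrary best fits

Let $\lambda_1\le\dots\le\lambda_q$ be the eigenvalues of $H_n$, with orthonormal eigenvectors $e_j$. Put $h_j=e_j^\top(\theta-\hat\theta_n)$ and
$$\pi_n^{S}(\theta)=\prod_{m=1}^q\mathcal N_1\Big(h_m\,\Big|-\frac1{2\lambda_m}\sum_{i,j<m}T_n[e_i,e_j,e_m]h_ih_j,\ \frac1{\lambda_m}\Big).\tag{6}$$
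This density is normalized and can be sampled exactly, one coordinate at a time. It has no tuning constant and uses no knowledge of $\Theta_*$.

*Theorem 2:* Assume $\mathcal A_\infty$. For every $\epsilon>0$, on $\mathcal K$,
$$\Delta_n(\pi_n^{S})=O_P(n^{-1/6+\epsilon}).\tag{7}$$

Here $\Theta_*$ may be a manifold, a singular variety or a Cantor set, and $K$ may be flat to infinite order. Sheared normal laws are familiar as test distributions [12], and curved Laplace approximations of network posteriors have been studied numerically [1], [6]. The new point is that a single quadratic shear suffices for every smooth risk, at a common rate.

### D. The predictive density

The Student approximation of [19, eq. (28)] needs no modification.

*Corollary 1:* Under $\mathcal A_4$, on $\mathcal K$,
$$\sup_{x\in\mathcal X}\int\Big|p(y|x,Z_n)-\mathrm{St}_d\big(y\,\big|f(x,\hat\theta_n),\tfrac{n+1}nS_n(\hat\theta_n)^{-1},2n+2\big)\Big|dy=O_P(n^{-1/4}r_n^{3/2}).\tag{8}$$

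The error is always $O_P(n^{-1/4})$, and it is $O_P(n^{-1})$ in the classical case.

### E. Other models

Let $\mathcal D$ be a closed ball containing $\Theta$. Let $\|\cdot\|_k$ be the maximum over $\mathcal D$ of the operator norms of the derivatives of order at most $k$.

Consider a $\Gamma$-invariant loss $\ell(z,\theta)$, and put $K=\mathrm E\ell$ and $L_n=\sum_{i\le n}\ell(z_i,\cdot)$. Consider a posterior proportional to $e^{-F_n}$ on $\Theta$, with $F_n$ also $\Gamma$-invariant. Assumption $\mathcal G_k$ is that $\ell$ and $F_n$ are $C^k$ in $\theta$ and
$$\mathrm E\|\ell(z,\cdot)\|_k^2<\infty,\qquad\|F_n-L_n\|_{k-1}=O_P(1),\qquad\|F_n\|_k=O_P(n).$$
Assumption $\mathcal G_\infty$ means $\mathcal G_k$ for every $k$. Ordinary and generalized posteriors with a smooth positive invariant prior are of this form.

An interior point $\theta$ is now called regular if $\nabla\ell(z,\theta)$ has nonsingular covariance, and if $\ell(z,\theta')-\ell(z,\theta)$, with $\theta'\in\Theta$, is almost surely constant only for $\theta'\in\Gamma\theta$.

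*Theorem 3:* Lemma 1 and Theorems 1 and 2 hold in this setting, with $\mathcal G_k$ in place of $\mathcal A_k$ and with the Wishart factor omitted.

## IV. Managing redundant hidden units

For one hidden layer, misspecification itself ensures regularity. Let
$$f(x,\theta)=c+\sum_{j=1}^ma_j\tanh(w_j^\top x+b_j),\qquad a_j,c\in\mathbb R^d,\qquad\Theta=[-R,R]^q,\tag{9}$$
and let $\Gamma$ consist of the $m!\,2^m$ signed permutations of the units.

*Proposition 1:* Assume $\mathcal A_\infty$ and that the support of $x$ has nonempty interior. Suppose that $\mathrm E(y|x)$ is not a network (9) with fewer than $m$ units. Then every point of $\Theta_*\cap(-R/2,R/2)^q$ is regular. Consequently Theorems 1 and 2 and Corollary 1 hold with $\mathcal K=[-R',R']^q$ for any $R'<R/2$.

The excluded case, in which a smaller network is exactly true, is the classical subject of singular learning theory [22].

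## V. Case studies

We write $X_n\asymp a_n$ if both $X_n/a_n$ and $a_n/X_n$ are bounded in probability.

### A. A two-output network with a circle of best fits

Let $\sum_jk_js^j$ be the Taylor series of $\tanh(\sqrt{1-s})/\sqrt{1-s}$. Its radius of convergence is $1+\pi^2/4$. Let $I_j=\int_0^1(1-v^2)^jdv$, which is at least $1/(j+1)$. Take $x$ uniform on the unit disc and
$$y=x\sum_{j\ge0}\frac{k_j}{I_j}(1-|x|^2)^j+\varepsilon,\tag{10}$$
where $\varepsilon$ is an independent standard normal vector in $\mathbb R^2$. Fit (9) with $m=1$ and $R=3$.

*Proposition 2:* The set $\Theta_*$ is a circle of regular points. For small fixed $\delta>0$, the posterior of $\theta$ conditioned on $|\theta-\hat\theta_n|\le\delta$ is at $L_1$ distance $\asymp1$ from the set of all normal densities.

Theorem 2 thus applies to an ordinary network for which no normal law fits even one posterior mode.

### B. Regression models with a prescribed risk

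The next family extends Watanabe's example [23]. Let $x$ be uniform on $\{1,\dots,q+1\}$, and let $y$ be standard normal and independent of $x$. Given $\kappa\ge0$, define near $\Theta=[-1/2,1/2]^q$, for $q\le2$,
$$f(j,\theta)=\theta_j\quad(j\le q),\qquad f(q+1,\theta)=\{1-|\theta|^2+\kappa(\theta)\}^{1/2}.\tag{11}$$
Extend $f$ to $\mathbb R^q$ with the same smoothness. All interior points are regular, with $\Gamma$ trivial, and $S=1+(1+\kappa)/(q+1)$. In each case below, $\Theta_*=\{0\}$.

*Proposition 3:*

(i) If $\kappa=(\theta_2-\theta_1^2)^2+\theta_1^{2k}$ with $k\ge2$, then $r_n=n^{-1/(4k-2)}$ is allowed and $\Delta_n(\pi_n^N)\asymp r_n$.

(ii) If $q=1$ and $\kappa=\theta^4$, then $\Delta_n(\pi_n^S)=\Delta_n(\pi_n^N)\asymp n^{-1/6}$. This error does not tend to zero almost surely. The $L_1$ error of the approximation [19, eq. (20)] tends to $2$ in probability.

(iii) If $q=1$ and $\kappa=\theta^{12}+\theta^{22}\sin(\theta^{-6})$, then $\mathcal A_3$ holds, and the posterior of $\theta$ is at $L_1$ distance $\asymp1$ from the set of all normal densities.

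Hence the rate in Theorem 1 and the exponent in Theorem 2 cannot be improved. Theorem 1 asks for four derivatives where [19] asks for one, and it concludes in probability where [19] concludes almost surely. Both changes are necessary.

## VI. Conclusion

At a fitted network without redundant parameters, a closed-form posterior approximation requires neither a unique best fit nor a nondegenerate risk. With finitely many best fits, the normal factor is as accurate as the estimator. In general, a quadratic shear achieves the exponent $1/6$.

The results do not cover estimates that approach the boundary of $\Theta$ or a redundant network. We also do not know whether the factor $n^\epsilon$ in (7) can be removed.

## Appendix I. Preliminaries

Below, $c$ and $C$ denote positive constants that depend neither on $n$ nor on the sample.

*Proposition 4 ([21, Example 19.7 and Corollary 19.35]):* Let $g(z,\theta)$ be centered for each $\theta$, and Lipschitz on $\mathcal D$ with a square integrable constant. For $\theta_1\in\mathcal D$, $s>0$ and $n\ge1$,
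$$\mathrm E\sup_{\theta\in\mathcal D,\,|\theta-\theta_1|\le s}\Big|\sum_{i\le n}\{g(z_i,\theta)-g(z_i,\theta_1)\}\Big|\le Cs\sqrt n.$$

*Proposition 5 (Esseen [8]):* For a random vector $X$ in $\mathbb R^q$ and $R>0$,
$$P(|X|\le R)\le C_qR^q\int_{|v|\le1/R}|\mathrm Ee^{iv^\top X}|\,dv.$$

*Proposition 6 (Yomdin–Gromov [11]; see also [18]):* A semialgebraic set $X\subset[-R,R]^p$ of dimension at most $q$ is the union of the images of at most $C$ maps $(0,1)^q\to X$ of class $C^3$, whose partial derivatives of orders one to three are bounded by one. The number $C$ depends only on $R$, $p$, $q$, and the number and degrees of the polynomials defining $X$.

## Appendix II. Proofs

### A. Reduction to the setting of Theorem 3

For a network, put
$$\ell(z,\theta)=\log|S(\theta)|+(y-f(x,\theta))^\top S(\theta)^{-1}(y-f(x,\theta))-d.$$
Then $\mathrm E\ell=\log|S|$, and $L_n/n$ is the first-order expansion of $\log|S_n|$ about $S$. Under $\mathcal A_k$, Proposition 4 and the central limit theorem give $\|S_n-S\|_{k-1}=O_P(n^{-1/2})$. Also $\|S_n\|_k=O_P(1)$. The remainder of the expansion is quadratic in $S_n-S$, so $\mathcal G_k$ holds.

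If $\ell(z,\theta')-\ell(z,\theta)$ is almost surely constant, the assumption on $y$ given $x$ lets us compare coefficients of polynomials in $y$. This gives $S(\theta')=S(\theta)$ and then $f(x,\theta')=f(x,\theta)$ almost surely. Likewise, if $v^\top\nabla\ell(z,\theta)$ is almost surely constant, then $\partial_\theta f(x,\theta)v=0$ almost surely. The converses are immediate, so the two definitions of regularity agree.

Parts B to E are written in the general setting, and therefore also prove Theorem 3. Under $\mathcal G_k$, Proposition 4 and the central limit theorem give
$$\|F_n-nK\|_{k-1}=O_P(\sqrt n).\tag{12}$$
In particular, $\operatorname{dist}(\hat\theta_n,\Theta_*)\to0$ in probability.

### B. Proof of Lemma 1

Put $\tilde\ell=\ell-K$ and $\rho(\theta,\theta')=\mathrm E|\tilde\ell(z,\theta)-\tilde\ell(z,\theta')|$.

*Step 1: separation.* For $\theta$ near a regular point $\theta_0$ and all $\theta'\in\Theta$,
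$$\rho(\theta,\theta')\ge c\operatorname{dist}(\theta',\Gamma\theta).\tag{13}$$
Otherwise, by invariance, there are $\theta_j\to\theta_0$ and $\theta_j'$ with $|\theta_j'-\theta_j|=\operatorname{dist}(\theta_j',\Gamma\theta_j)>0$ and $\rho(\theta_j,\theta_j')=o(|\theta_j'-\theta_j|)$. All limit points of $\theta_j'$ lie in $\Gamma\theta_0$, so $|\theta_j'-\theta_j|\to0$. By dominated convergence, a limiting direction $v$ of $\theta_j'-\theta_j$ satisfies $v^\top\nabla\tilde\ell(z,\theta_0)=0$ almost surely. This contradicts regularity.

Inequality (13) shows that the regular set is open. By compactness it holds uniformly for $\theta\in\mathcal K$.

*Step 2: almost-minimizers.* Let $\theta_1\in\Theta$, $U=\{\theta\in\Theta:|\theta-\theta_1|\le s\}$ and $t\ge1$. Let $D(s,t)$ be the $\rho$-diameter of $N=\{\theta\in U:L_n(\theta)\le\min_UL_n+t\}$. We claim that
$$\mathrm ED(s,t)\le C(st)^{1/2}n^{-1/4}.\tag{14}$$
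We may assume $s\le\operatorname{diam}\Theta$. Put $W_k=\sum_{i\le k}\{\tilde\ell(z_i,\cdot)-\tilde\ell(z_i,\theta_1)\}$ and $\varphi_k=\mathrm E\min_U(nK+W_k)$.

Add $m$ observations. The average of $W_n$ over all permutations of the $n+m$ observations is $\frac n{n+m}W_{n+m}$. Concavity of the minimum and Proposition 4 give
$$\varphi_n\le\mathrm E\min_U\Big(nK+\frac n{n+m}W_{n+m}\Big)\le\varphi_{n+m}+\frac{Cms}{\sqrt n}.$$

For a bound in the other direction, condition on $Z_n$ and put $W'=W_{n+m}-W_n$. For $a,b\in N$, adding $W'$ raises the minimum by at most $t+\min\{W'(a),W'(b)\}$. The conditional mean of this quantity is $t-\frac12\mathrm E|W'(a)-W'(b)|$. For centered i.i.d. variables, symmetrization and Khintchine's inequality give
$$\mathrm E\Big|\sum_{i\le m}X_i\Big|\ge c\,\mathrm E\Big(\sum_{i\le m}X_i^2\Big)^{1/2}\ge c\sqrt m\,\mathrm E|X_1|.$$
Optimizing over $a,b$ yields $\varphi_{n+m}\le\varphi_n+t-c\sqrt m\,\mathrm ED(s,t)$.

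Together the two bounds give $\mathrm ED(s,t)\le C(t/\sqrt m+s\sqrt{m/n})$. The choice $m=\lceil t\sqrt n/s\rceil$ proves (14).

*Step 3: all scales at once.* By (14), the variable
$$\zeta_n=\tau_n^{-1}\sum_{\theta_1\in\Theta_1}\sum_{j,k\ge0}2^{-2(j+k)/3}D(2^jr_n,2^k)$$
has bounded mean. Suppose $\hat\theta_n\in\mathcal K$, and let $\theta_1$ be a nearest point of $\Theta_1$. Put $A_n=|\hat\theta_n-\theta_1|/r_n$ and $B_n=\|F_n-L_n\|_0$.

Given $\theta$, we may assume by invariance that $\hat\theta_n$ is the nearest point of $\Gamma\hat\theta_n$. Put $X=|\theta-\hat\theta_n|/\tau_n$ and $t=F_n(\theta)-F_n(\hat\theta_n)$. Take the least $j,k$ with $2^j\ge1+A_n+X$ and $2^k\ge1+t+2B_n$. Since $\tau_n\le r_n$, both $\theta$ and $\hat\theta_n$ belong to the set defining $D(2^jr_n,2^k)$. By (13),
$$cX\le\zeta_n\{4(1+A_n+X)(1+t+2B_n)\}^{2/3}.$$
Hence either $X\le1+A_n$ or $X\le C\zeta_n^3(1+2B_n)^2(1+t)^2$. This proves (4). ∎

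### C. Localization

Fix a large $M$. Call a sample *good* if $\hat\theta_n\in\mathcal K$, $M_n\le M$ and $\|F_n\|_4\le Mn$. Under $\mathcal G_\infty$, require also $\|F_n-nK\|_5\le M\sqrt n$ and $\|F_n-L_n\|_1\le M$. For large $M$ and $n$, the probability that $\hat\theta_n\in\mathcal K$ and the sample is not good is arbitrarily small. It therefore suffices to treat good samples, with constants depending on $M$. We write $r,\tau$ for $r_n,\tau_n$.

If $\gamma\in\Gamma$ fixes a regular point $\theta$, differentiating the invariance of $\ell$ gives $(\gamma v-v)^\top\nabla\ell(z,\theta)=0$ for all $v$. So $\gamma$ is the identity. We can thus choose $\delta>0$ such that, for $\theta\in\mathcal K$, the closed balls of radius $2\delta$ about the points $\gamma\theta$ are disjoint and lie in $\Theta$.

Since $\hat\theta_n$ is an interior minimizer, $H_n\succeq0$. Define
$$h(u)=\sum_j\frac{u_je_j}{(\lambda_j+\tau^{-2})^{1/2}},\qquad d_j=\frac{\lambda_j}{\lambda_j+\tau^{-2}},\qquad G(u)=F_n(\hat\theta_n+h(u))-F_n(\hat\theta_n),$$
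and $\Omega=\{u:|h(u)|\le\delta\}$. We have $|h(u)|\le\tau|u|$ and $n\tau^4=r^2$. Hence, on $\Omega$,
$$G(u)=\tfrac12\sum_jd_ju_j^2+P_3(u)+O(r^2|u|^4),\qquad P_3(u)=\tfrac16T_n[h(u),h(u),h(u)].\tag{15}$$

As in Glaeser's inequality [10], nonnegativity controls the odd term. For $|u|=1$, the points $\pm(\delta/r)u$ lie in $\Omega$. Applying $G\ge0$ there gives $|P_3(u)|\le Cr$. Thus
$$|P_3(u)|\le Cr|u|^3.\tag{16}$$

For $u\in\Omega$ and $h=h(u)$, Taylor's formula gives $8G(u)-G(2u)=2h^\top H_nh+O(n|h|^4)$. Moreover $G(2u)\ge0$, and $|h|/\tau\le M(1+G(u))^2$ by (4). Therefore $|u|^2=h^\top H_nh+|h|^2/\tau^2\le C(1+G(u))^8$, that is,
$$G(u)\ge c|u|^{1/4}-1\qquad(u\in\Omega).\tag{17}$$
By (15)–(17), $\int_\Omega e^{-G}$ is bounded above and below by positive constants.

At distance more than $\delta$ from $\Gamma\hat\theta_n$, (4) gives $F_n-\min_\Theta F_n\ge cn^{1/8}-1$. The Jacobian of the change from $\theta$ to $u$ is at most $Cn^{q/2}$. So, up to an $L_1$ error $O(n^{-2})$, the posterior of $\theta$ is the $\Gamma$-average of the law of $\hat\theta_n+h(u)$, where $u$ has density proportional to $e^{-G}1_\Omega$.

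### D. Proof of Theorem 1

Evaluate $G$ at a large fixed multiple $R$ of the $j$-th coordinate vector. By (17) the value is at least $2$. By (15) and (16) it equals $d_jR^2/2+o(1)$, since $r\to0$. Hence $d_j\ge c$ for large $n$, and $H_n$ is positive definite.

Put $G_0=\frac12\sum d_ju_j^2$. Taylor's formula for the exponential gives, on $\Omega$,
$$|e^{-G}-e^{-G_0}(1-P_3)|\le Cr^2(1+|u|^8)(e^{-G}+e^{-G_0}).$$
By (17), the right side has integral $O(r^2)$. The Gaussian integrals outside $\Omega$ are exponentially small, because $\Omega$ contains the ball of radius $\delta n^{1/4}$.

Since $P_3$ is odd, the two normalizing constants have ratio $1+O(r^2)$. The $L_1$ distance between the normalized densities is therefore the Gaussian mean of $|P_3|$, up to $O(r^2)$. Averaging over disjoint balls preserves this distance. With (16), this proves (5). ∎

### E. Proof of Theorem 2

Take $r=1$, so that $\tau^{-2}=\sqrt n$. Steps 1 to 3 bound the derivatives of $F_n$ at $\hat\theta_n$. Steps 4 and 5 turn these bounds into (7).

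*Step 1: two stable inequalities.* Let $\omega\ge1$. Call a function $g$ *$\omega$-tame* at a point if $A=\nabla^2g\succeq I$ there, and if $g_3=\nabla^3g$ and $g_4=\nabla^4g$ satisfy, for all vectors $v_i$,
$$|g_3[v_1,v_2,v_3]|\le\omega|Av_1|\,(|Av_2||v_3|+|v_2||Av_3|),\tag{18}$$
$$\Big|g_4[v_1,v_2,v_3,v_4]-\sum g_3[v_i,v_j]^\top A^{-1}g_3[v_k,v_l]\Big|\le\omega\prod_{i=1}^4|Av_i|.\tag{19}$$
The sum runs over the three pairings of $\{1,2,3,4\}$, and $g_3[v,v']$ is regarded as a vector.

Suppose that $g$ is $\omega$-tame and that $A^*=\nabla^2g^*\succeq I$. Suppose also that the derivatives $E_2,E_3,E_4$ of $g^*-g$, of orders two to four, are bounded by $C$. Then $g^*$ is $C\omega^2$-tame.

Indeed, $|Av|$ and $|A^*v|$ are comparable and dominate $|v|$, so (18) holds for $g^*$ with constant $C\omega$. By (18), the vectors $p^*=(A^*)^{-1}g_3^*[v_1,v_2]$ and $p=A^{-1}g_3[v_3,v_4]$ have norms at most $C\omega|Av_1||Av_2|$ and $C\omega|Av_3||Av_4|$. On passing from $g$ to $g^*$, the corresponding term of the sum in (19) changes by
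$$-p^{*\top}E_2\,p+p^{*\top}E_3[v_3,v_4]+E_3[v_1,v_2]^\top p.$$
This is at most $C\omega^2\prod|Av_i|$ in absolute value, and so is the change in $g_4[v_1,v_2,v_3,v_4]$.

*Step 2: a small deterministic exceptional set.* This step uses Yomdin's method for near-critical values [24]. Fix a small $\beta>0$ and put $\eta=n^{-(q+1)\beta}$, with $\eta^2\sqrt n\to\infty$. Cover $\mathcal K$ by $O(n^{q\beta})$ cubes of side $n^{-\beta}$.

On each cube, a Taylor polynomial $P$ of $K$, of a fixed degree depending on $\beta$, approximates $K$ and its first four derivatives within $n^{-1/2}$. Put
$$g(\theta)=\sqrt n\,P(\theta)+(M+2)|\theta|^2/2.$$
For a good sample, $F_n/\sqrt n-g$ has its first four derivatives bounded by $C$ on the cube. If $\hat\theta_n$ lies in the cube, then $\nabla F_n(\hat\theta_n)=0$ and $H_n\succeq0$ imply $|\nabla g(\hat\theta_n)|\le C_0$ and $\nabla^2g(\hat\theta_n)\succeq I$, for a constant $C_0$.

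Consider all points $\theta$ of the cube with $|\nabla g|\le C_0$ and $A=\nabla^2g\succeq I$. Write $A=O\operatorname{diag}(\mu_j)O^\top$ with $\mu_1\le\dots\le\mu_q$, choosing the lexicographically least orthogonal matrix $O$. Divide these points into $O((\log n)^q)$ classes according to the integers $m_j$ with $2^{m_j}\le\mu_j<2^{m_j+1}$. For each class, the set of tuples
$$\big(\theta,\ t=\nabla g(\theta),\ O,\ (2^{-m_j}\mu_j)_j\big)$$
lies in a fixed bounded set and has dimension at most $q$. By the Tarski–Seidenberg theorem it is semialgebraic, with complexity bounded independently of $n$. Proposition 6 covers it by at most $C$ maps $\phi=(\phi_\theta,\phi_t,\dots)$.

Call $\theta$ *exceptional* if $\theta=\phi_\theta(\xi)$ for some $\phi$ and some $\xi$ at which the least singular value of $D\phi_t$ is below $\eta$.

At any other point of the class, the relevant map $\phi_t$ has a local inverse whose first three derivatives are at most $C\eta^{-5}$ at that point. Thus $\theta$, $O$ and $\log\mu_j$ are locally functions of $t$, with the same bound on their derivatives. We claim that $g$ is $C\eta^{-5}$-tame there.

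Differentiating $\nabla g(\theta(t))=t$ three times shows that the left side of (19) equals
$$|(Av_4)^\top D^3\theta[Av_1,Av_2,Av_3]|,$$
which gives (19). For (18), let a dot denote the $t$-derivative in the direction $Av_1$. Then $\dot\theta=v_1$ and
$$g_3[v_1,\cdot,\cdot]=\dot A=WA+AW^\top,\qquad W=\dot OO^\top+\tfrac12O\operatorname{diag}(\dot\mu_j/\mu_j)O^\top.$$
Since $\|W\|\le C\eta^{-5}|Av_1|$, the claim follows.

We next cover the exceptional points of one map $\phi$. Divide $(0,1)^q$ into $O(\eta^{-q})$ cubes of side at most $\eta$. We have $D\phi_\theta=A^{-1}D\phi_t$ and $A\succeq I$. So at each $\xi$ in the definition of an exceptional point, the derivative of $(\phi_\theta,\phi_t)$ is at most $2\eta$ in some unit direction. A small cube containing such a $\xi$ is therefore mapped within $C\eta^2$ of a $(q-1)$-dimensional disc of radius $C\eta$. It follows that the exceptional points of $\phi$ split into $O(\eta^{1-2q})$ pieces, on each of which $\theta$ and $\nabla g$ vary by at most $\eta^2$.

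*Step 3: the estimator avoids the exceptional set.* In each piece that meets $\mathcal K$, fix a point $\theta'\in\mathcal K$. Suppose that the sample is good and $\hat\theta_n$ lies in this piece. Since $\nabla F_n(\hat\theta_n)=0$ and $F_n/\sqrt n-g$ has bounded Hessian, $|\nabla F_n(\theta')|\le C\eta^2\sqrt n$. Hence $|\nabla L_n(\theta')|\le C\eta^2\sqrt n$.

On $\mathcal K$, the scores $\nabla\ell(z,\theta')$ have uniformly nonsingular covariances and a square integrable envelope. Their characteristic functions therefore have modulus at most $e^{-c|v|^2}$ for $|v|\le c$. By Proposition 5,
$$P\big(|\nabla L_n(\theta')|\le C\eta^2\sqrt n\big)\le C\eta^{2q}.$$
Summing over cubes, classes, maps and pieces gives the bound $Cn^{q\beta}(\log n)^q\eta$, which tends to zero.

Discard these samples. By Step 1, the function
$$g^*(\theta)=F_n(\theta)/\sqrt n+|\theta-\hat\theta_n|^2/2$$
is then $\omega$-tame at $\hat\theta_n$, with $\omega=C\eta^{-10}$. Put $\varepsilon_n=\omega^2n^{-1/6}$. Choose $\beta$ so small that $\varepsilon_n\to0$ and $\varepsilon_n=O(n^{-1/6+\epsilon})$.

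*Step 4: completing the square.* Put $s_j=(1+\lambda_j/\sqrt n)^{-1/2}$. Then $1\ge s_1\ge\dots\ge s_q\ge cn^{-1/4}$ and $d_j=1-s_j^2$. The Hessian of $g^*$ has eigenvalues $s_j^{-2}$. The third and fourth derivatives of $G$ at zero are
$$c_{ijk}=n^{-1/4}s_is_js_k\,g_3^*[e_i,e_j,e_k],\qquad Q_{ijkl}=n^{-1/2}s_is_js_ks_l\,g_4^*[e_i,e_j,e_k,e_l].$$

For $i\le j\le k$ we have two bounds:
$$|c_{ijk}|\le Cs_is_j,\tag{20}$$
$$|c_{ijk}|\le\frac{2\omega n^{-1/4}s_j}{s_is_k}\le\frac{2\omega n^{-1/4}}{s_k}.\tag{21}$$
Bound (21) follows from (18). For (20), take a unit vector $v$ in the span of $e_1,\dots,e_k$. Since $\hat\theta_n$ minimizes $g^*$ on $\Theta$,
$$0\le\frac{t^2}{2s_k^2}+\frac{t^3}6g_3^*[v,v,v]+C\sqrt n\,t^4\qquad(|t|\le\delta).$$
The choice $t=\pm cn^{-1/4}/s_k$, with $c$ small, gives $|g_3^*[v,v,v]|\le Cn^{1/4}/s_k$. Polarization yields (20).

Define $b_m(u)=\frac12\sum_{i,j<m}c_{ijm}u_iu_j$. We compare the cubic and quartic Taylor terms of $G$ with those of $\frac12|u+b(u)|^2$.

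The cubic $u^\top b(u)$ consists of exactly those terms of $P_3$ whose largest index occurs once. The other terms involve $c_{ikk}$ with $i\le k$. By (20) and (21),
$$|c_{ikk}|\le C\omega\min\{s_i^2,\ n^{-1/4}/s_i\}\le C\omega n^{-1/6}.$$

For $i\le j\le k\le l$, the fourth derivatives of $G$ and $\frac12|b|^2$ at zero differ by
$$R_{ijkl}=Q_{ijkl}-\sum_{m>l}(c_{ijm}c_{klm}+c_{ikm}c_{jlm}+c_{ilm}c_{jkm}).$$
Put $\chi=s_is_js_ks_l\le s_l$. From $\|F_n\|_4\le Mn$ and (20) we get $|R_{ijkl}|\le C\chi$. If the sum ran over all $m$, (19) would bound the expression by $\omega n^{-1/2}/\chi$. By (21), the terms with $m\le l$ contribute at most $C\omega^2n^{-1/2}/s_l^2$. Consequently
$$|R_{ijkl}|\le C\omega^2\min\{\chi,\ n^{-1/2}/\chi^2\}\le C\varepsilon_n.$$

The fifth-order Taylor remainder of $G$ is $O(n^{-1/4}|u|^5)$. Hence, on $\Omega$,
$$G(u)=\tfrac12|u+b(u)|^2-\tfrac12\sum_ms_m^2u_m^2+O(\varepsilon_n(1+|u|^5)).$$
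The coefficients of $b_m$ are bounded by (20), and those of $s_mb_m$ are $O(\varepsilon_n)$ by (21). Therefore
$$G(u)=\tfrac12\sum_md_m(u_m+b_m(u))^2+O(\varepsilon_n(1+|u|^5)).\tag{22}$$

*Step 5: integration.* The map $u\mapsto u+b(u)$ is triangular with unit diagonal. It and its inverse are polynomial maps with bounded degrees and coefficients. Take the preimage $u$ of $R$ times the $m$-th coordinate vector, with $R$ large and fixed. Then $c\sqrt R\le|u|\le C_R$, so (17) gives $G(u)\ge2$. By (22), $d_m\ge c$ for large $n$. In particular, $H_n$ is positive definite.

In the coordinates $u$, the density (6) is proportional to $e^{-\hat G}$, where
$$\hat G(u)=\tfrac12\sum_md_m(u_m+b_m(u)/d_m)^2.$$
The polynomial $b_m/d_m-b_m=s_m^2b_m/d_m$ has coefficients $O(\varepsilon_n)$. Hence $|G-\hat G|\le C\varepsilon_n(1+|u|^5)$ on $\Omega$. Triangularity also gives $\hat G\ge c|u|^a-1$ for some $a>0$ depending only on $q$.

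Now integrate $|e^{-G}-e^{-\hat G}|\le|G-\hat G|(e^{-G}+e^{-\hat G})$ and use (17). This gives
$$\int|e^{-G}1_\Omega-e^{-\hat G}|\,du\le C\varepsilon_n.$$
Normalizing and averaging over $\Gamma$ proves (7). ∎

### F. Proof of Corollary 1

Integrating out $\Lambda$ in (2) shows that $p(\cdot|x,Z_n)$ is the posterior mean of
$$\psi(\theta)=\mathrm{St}_d\big(\cdot\,\big|f(x,\theta),\tfrac{n+1}nS_n(\theta)^{-1},2n+2\big).$$
This map is $\Gamma$-invariant. With probability tending to one, its first two $\theta$-derivatives are bounded by $C(1+|y|^4)\psi$, uniformly in $x$ and $\theta$. They are thus bounded in $L_1(dy)$.

On good samples, (15) and (16) give $|G(u)-G(-u)|\le Cr(|u|^3+|u|^4)$. Since $\Omega$ is symmetric, (17) shows that $u$ has mean $O(r)$ and bounded second moment under the density proportional to $e^{-G}1_\Omega$. A second-order expansion of $\psi$ at $\hat\theta_n$ bounds the error by $C(\tau r+\tau^2+n^{-2})\le C\tau r$. This is (8). ∎

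### G. Proof of Proposition 1

Call $\theta$ *irreducible* if all $a_j$ and $w_j$ are nonzero and the pairs $(w_j,b_j)$ are distinct up to sign. Interior irreducible points are regular. For one output this is due to Sussmann [20] and Fukumizu [9], and we recall a proof by poles.

Let $t_j=w_j^\top x+b_j$ be nonconstant and distinct up to sign. Suppose that
$$\alpha_0+\sum_j\{\alpha_j\tanh t_j+\beta_j(x)\tanh't_j\}=0$$
on an open set, with real constants $\alpha_j$ and real affine functions $\beta_j$. The identity extends meromorphically to $\mathbb C^l$. Among the units with $(\alpha_j,\beta_j)\ne0$, choose one with $|w_j|$ largest.

The hyperplane $t_j=i\pi/2$ is polar for another unit $k$ only if $t_k$ is an odd integer multiple of $t_j$. Maximality and distinctness exclude this for the units present. The double pole then forces $\beta_j$ to be a multiple of $t_j-i\pi/2$. Being real, $\beta_j$ vanishes. The simple pole next forces $\alpha_j=0$, a contradiction. So all coefficients vanish. Applied to each output, this independence gives both conditions of regularity.

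Now let $\theta\in\Theta_*\cap(-R/2,R/2)^q$ be reducible. We use the familiar observation that a spare unit can be pointed at any residual. By merging two equivalent units, or absorbing a constant unit into the output bias, we obtain an interior point of $\Theta$ with the same function $f$ and with some $a_j=0$. This point remains a minimizer as $(w_j,b_j)$ varies. Stationarity in $a_j$ gives
$$\mathrm E[(y-f(x,\theta))\tanh(w^\top x+b)]=0$$
for all $(w,b)$ near zero.

Differentiate repeatedly at $w=0$. No derivative of $\tanh$ vanishes on an interval, so $\mathrm E(y|x)-f(x,\theta)$ is orthogonal to all polynomials in $x$. As $\mathcal X$ is compact, it vanishes almost surely. Then $\mathrm E(y|x)$ is a network with fewer than $m$ units, contrary to the hypothesis.

Finally, $\Theta_*\cap[-R',R']^q$ has a compact regular neighborhood relative to that cube. By (12), the probability that $\hat\theta_n$ lies in the cube but outside this neighborhood tends to zero. ∎

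### H. Proof of Proposition 2

Let $e$ be a unit vector. Given $e^\top x=t$, we have $1-|x|^2=(1-t^2)(1-v^2)$, with $v$ uniform on $[-1,1]$. Thus (10) gives
$$\mathrm E(y|e^\top x)=e\tanh(e^\top x).$$
By rotational symmetry, $y$ is centered with covariance $\sigma^2I$ for some $\sigma>0$.

For $w=se$ with $s>0$, put $\phi=\tanh(w^\top x+b)$. Linear regression on $\phi$ shows that
$$\min_{a,c}|S|=\sigma^2\Big\{\sigma^2-\frac{\operatorname{Cov}(\tanh(e^\top x),\phi)^2}{\operatorname{Var}\phi}\Big\}.$$
By the Cauchy–Schwarz inequality and the independence in part G, this is least exactly when $s=1$ and $b=0$. The optimal coefficients are then $a=e$ and $c=0$. The choice $w=0$ gives $|S|\ge\sigma^4$, which is larger. Hence $\Theta_*=\{a=w=e,\ b=0,\ c=0:|e|=1\}$, and Proposition 1 shows that its points are regular.

The risk is invariant under simultaneous rotation of $a$, $w$ and $c$. Let $v_1$ and $v_2$ be the velocity and acceleration of this rotation at a given parameter. Differentiating $\nabla K=0$ twice along $\Theta_*$ gives $\nabla^3K[v_1,v_1,v_2]=-v_2^\top\nabla^2K\,v_2$.

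On $\Theta_*$, the vector $v_2$ points along the line $a=w=se$. On this line,
$$|S|=\text{const}+\sigma^2\mathrm E\{\tanh(e^\top x)-s\tanh(se^\top x)\}^2,$$
whose second derivative at $s=1$ is positive. So $\nabla^3K[v_1,v_1,v_2]\ne0$ on $\Theta_*$.

Now take $v_1,v_2$ at $\hat\theta_n$. By (12), $|T_n[v_1,v_1,v_2]|\asymp n$. Invariance of $K$, together with (12) and $\nabla F_n(\hat\theta_n)=0$, gives $v_1^\top H_nv_1=O_P(\sqrt n)$. In the coordinates $u$ with $r=1$, the vectors $v_1$ and $v_2$ therefore have norms $O_P(n^{1/4})$ and $O_P(n^{1/2})$. With (16), the norm of $P_3$ is $\asymp1$.

Take any sequence of good samples along which this norm is bounded below. Along a subsequence, $G$ converges locally uniformly to a polynomial $G_\infty$ with nonzero cubic part. By (17), the conditioned posterior of $u$ converges in $L_1$ to the density proportional to $e^{-G_\infty}$. This density is not normal, so it is not an $L_1$ limit of normal densities. The distance to the normal family therefore cannot tend to zero along such a sequence, which proves the claim. ∎

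### I. Proof of Proposition 3

(i) Use the coordinates $s=\theta_1$ and $v=\theta_2-\theta_1^2$. By (12), the likelihood equations give $\hat v=O_P(n^{-1/2})$ and $\hat s=O_P(r_n)$. Put $v_1=(1,2\hat s)^\top$ and $v_2=(0,1)^\top$. Since $\nabla F_n(\hat\theta_n)=0$,
$$v_1^\top H_nv_1=\partial_s^2F_n=O_P(nr_n^{2k-2}+\sqrt n)=O_P(\sqrt n/r_n),\qquad v_2^\top H_nv_2=O_P(n).$$
Also $|T_n[v_1,v_1,v_2]|\asymp n$, because $\partial_1^2\partial_2\kappa(0)=-4$. With (16), the norm of $P_3$ is $\asymp r_n$. All norms on cubic forms are equivalent, so (5) gives the claim.

(ii) For $q=1$, let $n_j$ be the number of observations with $x_i=j$, and let $Y_j$ be the sum of their responses. Then
$$n\{S_n(\theta)-S_n(0)\}=n_2\kappa(\theta)-2Y_1\theta+(n_1-n_2)\theta^2-2Y_2\{f(2,\theta)-1\}.\tag{23}$$
If $\kappa=\theta^{2k}$ with $k\ge2$, the likelihood equation gives $kn_2\hat\theta_n^{2k-1}=Y_1+o_P(\sqrt n)$. Hence $|\hat\theta_n|\asymp n^{-1/(4k-2)}$.

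For $k=2$, (12) now yields $H_n\asymp n^{2/3}$ and $|T_n|\asymp n^{5/6}$. By (5), $\Delta_n(\pi_n^N)\asymp n^{-1/6}$, and $\pi_n^S=\pi_n^N$ because $q=1$. The normal factor in [19, eq. (20)] has precision $\asymp n$. The ratio of the two precisions diverges, so its $L_1$ error tends to $2$.

Consider next the event that $Y_1$ changes sign between times $N$ and $2N$, while $|Y_2|+|n_1-n_2|<\sqrt N$ throughout. By Donsker's theorem its probability is bounded below for large $N$. With positive probability it therefore occurs for infinitely many $N$. At a sign change, $|Y_1|\le|y_n|$, and $|y_n|=O(\log n)$ almost surely.

Along a subsequence of these times, (23) and dominated convergence show that the posterior density of $t=n^{1/4}\theta$ converges in $L_1$ to a density proportional to $\exp(-t^4/3+at^2)$, for some real $a$. This density is not normal, so almost sure convergence fails.

(iii) The third derivative of $\theta^{22}\sin(\theta^{-6})$ is $O(|\theta|)$, so $\mathcal A_3$ holds. Put $r=n^{-1/22}$, and let $F_n^0$ and $\hat\theta^0$ refer to $\kappa=\theta^{12}$. As in (ii), $|\hat\theta^0|\asymp r$, and the observed information is $\asymp nr^{10}=r^{-12}$.

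For either choice of $\kappa$, (23) is at least $cn\theta^{12}-O_P(\sqrt n)|\theta|$. Both posteriors therefore concentrate on $|\theta|\le Mr$, with probability arbitrarily close to one for large $M$. Uniformly on that interval, (23) gives
$$F_n-F_n^0=\tfrac13(\theta/r)^{22}\sin(\theta^{-6})+o_P(1),$$
which is bounded in probability.

Apply parts C and D to $F_n^0$. On $[0,1]$, the posterior density of $u=(\theta-\hat\theta^0)/r^6$ under $F_n$ is then
$$\exp\big\{\psi_n(u)-\tfrac13(\hat\theta^0/r)^{22}\sin(\theta^{-6})+o_P(1)\big\},$$
where $\psi_n$ is a quadratic polynomial with coefficients bounded in probability. The sine has amplitude $\asymp1$. It runs through $\asymp1/r$ periods of asymptotically equal length.

On each period, the $L_1$ distance from this density to any monotone function is at least a fraction of the period's length. That fraction is bounded below in probability, uniformly over the periods. A normal density is monotone on all periods but at most one. Summing over the periods proves the claim. ∎
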